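# Sharp rates for estimating the observation-error variance in errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a covariate is measured with error, the variance of the observation error has to be separated from the variation of an unknown regression mean. We determine how smooth the mean must be for this to be possible at the parametric rate. We assume that the characteristic function of the measurement error is known and decays polynomially with exponent $\alpha$, that a fourth-moment bound holds, and that the mean is $\beta$-Hölder on an interval where the design density lies between known positive constants. For smooth, identifiable parametric variance models we construct an estimator with rate $\max\{n^{-1/2},n^{-4\beta/(4\beta+4\alpha+1)}\}$, which is asymptotically normal when $\beta>\alpha+\frac14$. The design density need not be continuous. Previous theory required more than $2\alpha+1$ derivatives of both the mean and the design density. We also obtain a pointwise rate when the variance function is only assumed to be Hölder. Both rates are minimax optimal if the derivative of the characteristic function decays at least as fast as the function itself and, in the parametric case, the model includes constant variances.

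**Keywords:** Cross-fitting, deconvolution, measurement error, minimax rate, quadratic functional, root-$n$ consistency, variance estimation.

**Short title.** Sharp rates for variance estimation.

## 1 Introduction

Let $(W_1,Y_1),\ldots,(W_n,Y_n)$ be independent copies of $(W,Y)$, where

$$W=X+U,\qquad Y=g(X)+\tau(X)^{1/2}\varepsilon. \tag{1.1}$$

The covariate $X$ is unobserved and has an unknown density $f$. The measurement error $U$ is independent of $(X,\varepsilon)$ and has a known characteristic function $\phi_U$, of size $|t|^{-\alpha}$ for large $|t|$. We assume $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)=1$. Our target is the observation-error variance $\tau$, and the mean $g$ is a nonparametric nuisance.

Delaigle and Hall (2011) introduced estimators for this problem. Their main result, Theorem 4.3 in their paper, is that a parametric variance $\tau(\cdot\mid\theta)$ can be estimated root-$n$ consistently, with a normal limit. They assume that $f$ and $g$ have $\kappa$ derivatives, and they need a bandwidth satisfying both $h^\kappa=o(n^{-1/2})$ and $nh^{2(1+2\alpha)}\to\infty$. This forces $\kappa>2\alpha+1$. For Laplace errors, where $\alpha=2$, both functions must have six derivatives.

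We show that no smoothness of $f$ is needed, and we find the exact requirement on $g$. Suppose that $g$ is $\beta$-Hölder on an interval where $f$ is bounded above and away from zero. Under the moment and model conditions in section 4, $\theta$ can be estimated at the rate

$$\rho_n=\max\big\{n^{-1/2},\ n^{-4\beta/(4\beta+4\alpha+1)}\big\}. \tag{1.2}$$

If instead $\tau$ is an unknown $\gamma$-Hölder function, its value at a point can be estimated at the rate

$$\rho_n(\gamma)=\max\big\{n^{-\gamma/(2\gamma+2\alpha+1)},\ n^{-4\beta\gamma/(4\beta\gamma+4\alpha\gamma+\gamma+2\beta)}\big\}. \tag{1.3}$$

We prove matching lower bounds, assuming a bound on $\phi_U'$ and, for (1.2), that the model includes constant variances. In that setting root-$n$ estimation is possible if and only if $\beta\ge\alpha+\frac14$. For Laplace errors the threshold is $9/4$.

Without measurement error, the effect of the mean on variance estimation was determined by Wang *et al.* (2008) for fixed designs and by Shen *et al.* (2020) for random designs. Putting $\alpha=0$ in (1.2) and (1.3) gives the rates of Shen *et al.* Rough multivariate designs have recently been studied by Aronow and Lopatto (2026) and Dobriban *et al.* (2026). The estimators in these papers compare responses at nearby values of $X$, which are unavailable in (1.1).

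With measurement error, nonparametric estimation of $g$ is treated by Fan and Truong (1993) and Delaigle, Fan and Carroll (2009). Song and Yuan (2026) test for heteroscedasticity when $g$ is parametric. The rate (1.2) has the form found by Butucea (2007) for estimating $\int f^2$ by deconvolution, where $\beta$ is the smoothness of $f$. Here the relevant functional, a weighted integral of $g^2f$, involves two unknown functions, one of which may be arbitrarily rough. We know of no earlier lower bound for variance estimation in (1.1).

Our methods use several existing ideas. Multiplying residuals from two independent, undersmoothed fits is the double cross-fitting of Newey and Robins (2018); see also McClean *et al.* (2024). Correcting an estimated inverse Gram matrix by a finite series is in the spirit of higher-order influence functions (Robins *et al.*, 2008; Mukherjee *et al.*, 2017). For very rough means we deconvolve the pairwise-difference statistic of Müller *et al.* (2003) and Shen *et al.* (2020). The lower bounds hide a change of variance in a random mean whose moments match normal ones, as in Wang *et al.* (2008) and Shen *et al.* (2020). Measurement error adds a new requirement: several powers of that random mean must simultaneously be orthogonal to polynomials on every small interval of a grid.

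The estimators are defined in sections 2 and 3, and the theorems are stated in section 4. Section 5 gives a bandwidth for the root-$n$ case that does not depend on $\beta$. All proofs are in the appendix.

## 2 Nonparametric estimator of $\tau$

### 2.1 Deconvolved averages

We work on $I=[-2,2]$; any other interval can be brought to this form by an affine change of variable. We suppose that $C_0^{-1}\le f\le C_0$ on $I$ for a known constant $C_0$. Let $\mathcal H(\beta)$ be the class of functions on $I$ whose derivatives of orders $0,\ldots,q=\lceil\beta\rceil-1$ are bounded by $C_0$, and whose $q$th derivative is $(\beta-q)$-Hölder with constant $C_0$.

Put $N=\lceil\alpha\rceil$ and $\psi^{\rm Ft}(t)=\int e^{itx}\psi(x)\,dx$. For compactly supported $\psi$ with $N+1$ continuous derivatives, define

$$D\psi(w)=\frac1{2\pi}\int e^{-itw}\,\frac{\psi^{\rm Ft}(t)}{\phi_U(-t)}\,dt.$$

Then $E\,D\psi(x+U)=\psi(x)$. This is the identity behind deconvolution kernels (Stefanski and Carroll, 1990). For a subsample $\mathcal S$ and a function $F(u,y)=\sum_{k=0}^2\psi_k(u)y^k$, put

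$$\widehat E_{\mathcal S}\{F\}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\sum_{k=0}^2Y_i^k\,D\psi_k(W_i).$$

This is unbiased for $E\{F\}=EF(X,Y)$.

Let $K$ be an infinitely differentiable probability density supported on $[-1,1]$. Write $K_h=h^{-1}K(\cdot/h)$ and $p_\ell(u)=(1,u,\ldots,u^\ell)^T$. For a symmetric matrix $\mathbf S$ of order $\ell+1$, let $\mathbf S^+$ be obtained by raising to $\lambda$ every eigenvalue below $\lambda$, where $\lambda$ is $C_0^{-2}$ times the least eigenvalue of $\int Kp_\ell p_\ell^T$.

### 2.2 Main estimation procedure

Given a smooth function $a$ supported on $[-1,1]$, we construct statistics $\widehat\Psi(a)$ and $\widehat M(a)$. They estimate $\int a\tau\mu$ and $\int a\mu$ for a common positive weight $\mu$. Divide the sample $\mathcal D$ into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of nearly equal size. Choose a bandwidth $h\le\frac12$ and put

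$$v=(nh^{2\alpha+1})^{-1}.$$

*Case I: $v<1$.* We first estimate $g$ from one part. Split that part into nearly equal blocks $\mathcal S_0,\ldots,\mathcal S_J$, where $J$ is a fixed integer with $v^J\le h^{2\beta}$. With $z_x(u)=p_q\{(u-x)/h\}$, define

$$\widehat{\mathbf S}_j(x)=\widehat E_{\mathcal S_j}\{K_h(\cdot-x)z_xz_x^T\},\qquad \widehat{\mathbf T}_j(x)=\widehat E_{\mathcal S_j}\{yK_h(\cdot-x)z_x\}.$$

These are local polynomial moments of the kind used by Delaigle, Fan and Carroll (2009). Put $\mathbf B=(\widehat{\mathbf S}_0^+)^{-1}$ and $\widehat c_0=0$, and define

$$\widehat c_j=\widehat c_{j-1}+\mathbf B\,(\widehat{\mathbf T}_j-\widehat{\mathbf S}_j\widehat c_{j-1})\quad(1\le j\le J),\qquad \widehat g(u)=\int_I K_h(u-x)\,z_x(u)^T\widehat c_J(x)\,dx. \tag{2.1}$$

Let $\widehat g_k$ be this estimator computed from $\mathcal D_k$. Reading indices modulo 3, set

$$\widehat\Psi(a)=\sum_{k=1}^3\frac{|\mathcal D_k|}{n}\,\widehat E_{\mathcal D_k}\{a\,(y-\widehat g_{k+1})(y-\widehat g_{k+2})\},\qquad \widehat M(a)=\widehat E_{\mathcal D}\{a\}. \tag{2.2}$$

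In this case $\mu=f$.

*Case II: $v\ge1$.* Let $\widehat r_k(u)=\widehat E_{\mathcal D_1}\{y^kK_h(\cdot-u)\}$ for $k=0,1,2$, and set

$$\widehat\Psi(a)=\tfrac12\widehat E_{\mathcal D_2}\{a\,(y^2\widehat r_0-2y\,\widehat r_1+\widehat r_2)\},\qquad \widehat M(a)=\widehat E_{\mathcal D_2}\{a\,\widehat r_0\}. \tag{2.3}$$

In this case $\mu(u)=f(u)\int K_h(x-u)f(x)\,dx$.

In both cases $\widehat\Psi$ and $\widehat M$ are linear in $a$, and $C_0^{-2}\le\mu\le C_0^2$ on $[-1,1]$.

### 2.3 Estimator at a point

Take a second bandwidth $b\in[h,1]$. Let $\ell=\lceil\gamma\rceil-1$, $a_j(u)=(u/b)^jK_b(u)$ and $\widehat{\mathbf H}=\{\widehat M(a_{j+k})\}_{0\le j,k\le\ell}$. We estimate $\tau(0)$ by

$$\widehat\tau(0)=\max\Big[0,\ (1,0,\ldots,0)\,(\widehat{\mathbf H}^+)^{-1}\big\{\widehat\Psi(a_0),\ldots,\widehat\Psi(a_\ell)\big\}^T\Big]. \tag{2.4}$$

## 3 Parametric estimator of $\tau$

### 3.1 Estimator

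Now let $\tau=\tau(\cdot\mid\theta_0)$, with $\theta_0\in\Theta\subset\mathbb R^p$. Choose a vector $a$ of infinitely differentiable functions supported on $[-1,1]$ such that, for some $c>0$,

$$\Big\|\int a\,\{\tau(\cdot\mid\theta)-\tau(\cdot\mid\theta')\}\,\mu\Big\|\ge c\,\|\theta-\theta'\| \tag{3.1}$$

for all $\theta,\theta'\in\Theta$ and all measurable $\mu$ with $C_0^{-2}\le\mu\le C_0^2$. This condition involves only known quantities. Let $\omega$ be infinitely differentiable, positive on $(-1,1)$ and zero elsewhere. We show in section A.4 that, under Condition B below, $a=\omega p_\ell$ satisfies (3.1) for all sufficiently large $\ell$.

We define $\widehat\theta$ to be a measurable minimiser over $\Theta$ of $\|S(\theta)\|$, where

$$S(\theta)=\widehat\Psi(a)-\widehat M\{a\,\tau(\cdot\mid\theta)\}. \tag{3.2}$$

**Example 1** (Polynomial and log-polynomial models)**.** Suppose that $\Theta$ is compact and $\tau(x\mid\theta)$ equals $\theta^Tp_{p-1}(x)$ or its exponential. Then $a=\omega p_{p-1}$ satisfies (3.1), because the inner product of the integral with $\theta-\theta'$ is at least a constant times $\int\omega\{(\theta-\theta')^Tp_{p-1}\}^2$.

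### 3.2 Motivation of the estimator

For fixed functions $g_1$ and $g_2$,

$$E\big[a(X)\{Y-g_1(X)\}\{Y-g_2(X)\}\big]=\int a\tau f+\int af\,(g-g_1)(g-g_2). \tag{3.3}$$

To estimate the left side we apply $D$, which behaves like $\alpha$ differentiations, to $a$, $ag_1$, $ag_2$ and $ag_1g_2$. The density $f$ is never differentiated. By contrast, Delaigle and Hall (2011) clear denominators by multiplying through by estimates of $f$, and so $f$ appears among the functions being deconvolved.

If $g_1$ and $g_2$ are independent estimators, their random errors largely cancel in the last integral of (3.3). This permits a very small $h$, provided that the biases remain of order $h^\beta$. The recursion (2.1) is designed to keep them of that order.

## 4 Theoretical properties

### 4.1 Properties of $\widehat\tau$, defined in (2.4)

Fix positive constants $\alpha,\beta,\gamma,d_0$ and $C_0\geq 1$.

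**Condition A:**

(A1) $|\phi_U(t)|\ge d_0(1+|t|)^{-\alpha}$ for all $t$;

(A2) $C_0^{-1}\le f\le C_0$ on $I$;

(A3) $E\{(1+Y^4)\psi(W)\}\le C_0\int\psi$ for all measurable $\psi\ge0$;

(A4) $g\in\mathcal H(\beta)$.

Assumption (A3) holds for some $C_0$ if $EY^4<\infty$ and $U$ has a bounded density, as Delaigle and Hall (2011) assume for their parametric estimator. It also holds if $f(x)E(1+Y^4\mid X=x)$ is bounded.

**Theorem 4.1.** *Construct $\widehat\tau(0)$ with $\beta$ replaced by $\beta'=\min(\beta,\gamma/2)$, and with $b=\rho_n(\gamma)^{1/\gamma}$ and $h=\rho_n(\gamma)^{1/(2\beta')}$. Then, for all large $n$,*

$$E\{\widehat\tau(0)-\tau(0)\}^2\le C\rho_n(\gamma)^2,$$

*uniformly over models satisfying Condition A and $\tau\in\mathcal H(\gamma)$.*

The first term in (1.3) is the usual deconvolution rate. It dominates exactly when

$$\beta\ge\frac{\gamma(4\alpha+1)}{4\gamma+8\alpha+2}.$$

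For Laplace errors and $\gamma=2$, the rate $n^{-2/9}$ is therefore attained as soon as $\beta\ge9/13$. Theorem 4.1 of Delaigle and Hall (2011) gives that rate for the local linear estimator, assuming four derivatives of $g$ and $g^2+\tau$ and two of $f$.

### 4.2 Properties of the parametric estimator

Write $\dot\tau=\partial\tau/\partial\theta$.

**Condition B:**

(B1) $\Theta$ is compact and convex, and $\theta\mapsto\tau(\cdot\mid\theta)$ is continuously differentiable from a neighbourhood of $\Theta$ into $C^{N+1}(I)$;

(B2) distinct points of $\Theta$ give distinct functions on $[-1,1]$, and for each $\theta\in\Theta$ the components of $\dot\tau(\cdot\mid\theta)$ are linearly independent on $[-1,1]$.

To describe the limit distribution, let $G=E\{a(X)\dot\tau(X\mid\theta_0)^T\}$ and $G^-=(G^TG)^{-1}G^T$, and put

$$\zeta=Y^2Da(W)-2Y\,D(ag)(W)+D\{a(g^2-\tau)\}(W). \tag{4.1}$$

Here $D$ is extended by continuity in $L^2$. The proof shows that $\zeta$ is well defined when $\beta>\alpha$.

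In Case I we can write $S(\theta)=n^{-1}\sum_i\widehat\zeta_i(\theta)$, where $\widehat\zeta_i(\theta)$ is the contribution of the $i$th observation to the averages in (2.2). Define $\widehat G=\widehat M\{a\,\dot\tau(\cdot\mid\widehat\theta)^T\}$ and

$$\widehat\Sigma=\widehat G^-\Big\{n^{-1}\sum_i\widehat\zeta_i(\widehat\theta)\widehat\zeta_i(\widehat\theta)^T\Big\}(\widehat G^-)^T.$$

The following is our main result.

**Theorem 4.2.** *Assume Condition B, let $a$ satisfy (3.1), and take $h=n^{-2/(4\beta+4\alpha+1)}$.*

*(i) For all large $n$, $E\|\widehat\theta-\theta_0\|^2\le C\rho_n^2$, uniformly over $\theta_0\in\Theta$ and models satisfying Condition A.*

*(ii) Suppose that $\beta>\alpha+\frac14$. For each fixed model satisfying Condition A with $\theta_0$ interior to $\Theta$,*

$$n^{1/2}(\widehat\theta-\theta_0)\to{\rm N}(0,\Sigma)\ \text{ in distribution},\qquad\Sigma=G^-E(\zeta\zeta^T)(G^-)^T,$$

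*and $\widehat\Sigma\to\Sigma$ in probability.*

**Remark 1.** Apart from weakening the smoothness assumptions on $f$ and $g$, the theorem bounds the risk of a global minimiser, whereas Delaigle and Hall (2011) treat roots in a shrinking neighbourhood of $\theta_0$. It also allows $U$ to be asymmetric and $\varepsilon$ to depend on $X$.

Our assumptions are more demanding in two respects. We need a known interval and a known constant in (A2); under their conditions such an interval exists, by continuity of $f$. We also impose smoothness in $x$ and identifiability of the known family throughout $\Theta$, rather than only locally at $\theta_0$. The models in Example 1 satisfy Condition B on every compact convex $\Theta$.

### 4.3 Optimality of the rates

For lower bounds we assume that $\phi_U$ is continuously differentiable and

$$|\phi_U(t)|+|\phi_U'(t)|\le d_1(1+|t|)^{-\alpha}\quad\text{for all }t. \tag{4.2}$$

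Laplace and gamma errors satisfy both (A1) and (4.2). Let $\mathcal P$ be the class of models satisfying Condition A in which $X$ is standard Cauchy and $\varepsilon$ is standard normal and independent of $X$. As in Fan (1991), the heavy-tailed design is a convenient way to bound the density of $W$ from below.

**Theorem 4.3.** *Assume (A1) and (4.2), and let $C_0\ge16$. There is a constant $c>0$ such that the following hold for all large $n$.*

*(i) For every estimator $\widetilde\tau$, some model in $\mathcal P$ with $\tau\in\mathcal H(\gamma)$ satisfies $P\{|\widetilde\tau-\tau(0)|\ge c\rho_n(\gamma)\}\ge\frac14$.*

*(ii) Suppose that the parametric family satisfies (B1) and contains every constant function with value in $[\frac12,1]$. For every estimator $\widetilde\theta$, some model in $\mathcal P$ with $\tau=\tau(\cdot\mid\theta_0)$ and $\theta_0\in\Theta$ satisfies $P(\|\widetilde\theta-\theta_0\|\ge c\rho_n)\ge\frac14$.*

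Under the combined assumptions, (1.2) and (1.3) are thus the minimax rates for all $\alpha,\beta,\gamma>0$, with no logarithmic gap. The lower bounds hold even though the design density is smooth and the distributions of $X$ and $\varepsilon$ are known.

## 5 Bandwidth selection

The bandwidths above depend on $\beta$. Above the threshold, this dependence can be removed.

**Corollary 5.1.** *Assume Condition B and (3.1). Construct $\widehat\theta$ as in Case I, with*

$$h=(n^{-1}\log n)^{1/(4\alpha+1)},\qquad q=\lfloor\alpha+\tfrac14\rfloor,\qquad J=\lceil(q+1)/\alpha\rceil.$$

*Then both conclusions of Theorem 4.2 hold for every $\beta>\alpha+\frac14$.*

## 6 Conclusion

For known, ordinary smooth measurement error, and under the conditions of section 4, we have found the minimax rates for the observation-error variance in both parametric and nonparametric models. The root-$n$ threshold is $\beta=\alpha+\frac14$, and it does not involve the smoothness of the design. We have not studied finite-sample performance, supersmooth errors, adaptation below the threshold, or the choice of $a$ that minimises $\Sigma$.

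## A Appendix

### A.1 Summary

Section A.2 bounds the errors of $\widehat\Psi$ and $\widehat M$. The upper bounds are deduced in sections A.3 and A.4, and the lower bounds are proved in section A.5. Throughout, $n$ is large, and $C$ and $c$ denote positive constants that depend neither on $n$ nor on the unknown model.

For $0<s\le1$, define

$$\|\psi\|_\alpha^2=\int(1+t^2)^\alpha|\psi^{\rm Ft}(t)|^2\,dt,\qquad |\psi|_s(u)=\max_{0\le j\le N}s^j|\psi^{(j)}(u)|.$$

The second quantity is nondecreasing in $s$. Leibniz's rule, Plancherel's identity and the inequality $(1+t^2)^\alpha\le s^{-2\alpha}(1+s^2t^2)^N$ give

$$|\psi_1\psi_2|_s\le C|\psi_1|_s|\psi_2|_s,\qquad\|\psi\|_\alpha^2\le Cs^{-2\alpha}\int|\psi|_s^2. \tag{A.1}$$

By (A1) and (A3),

$$E\big[\{Y^kD\psi(W)\}^2\big]\le C\|\psi\|_\alpha^2,\qquad k=0,1,2. \tag{A.2}$$

We often use the identity $n^{-1}h^{-2\alpha}=hv$.

### A.2 Accuracy of $\widehat\Psi$ and $\widehat M$

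**Proposition A.1.** *Assume Condition A and $\tau\le C$ on $I$. Let $h\le b\le1$, and let $a$ be infinitely differentiable, supported on $[-b,b]$, with $|a|_b\le C/b$. In Case II assume also that $\beta\le\frac14$ and $|\tau(x)-\tau(u)|\le C|x-u|^{2\beta}$ on $I$. Then*

$$E\Big\{\widehat\Psi(a)-\int a\tau\mu\Big\}^2+E\Big\{\widehat M(a)-\int a\mu\Big\}^2\le C\Delta^2,\qquad \Delta^2=h^{4\beta}+\frac hb\,v^2+\frac1{nb^{2\alpha+1}}. \tag{A.3}$$

*Step 1: Kernel averages.*

Let $L$ be a fixed, infinitely differentiable function supported on $[-1,1]$, and let $L_h=h^{-1}L(\cdot/h)$. For $|\mathcal S|\ge cn$ and $k\le2$, put $\mathcal N(x)=(\widehat E_{\mathcal S}-E)\{y^kL_h(\cdot-x)\}$. For compactly supported $w\in L^2$ we have

$$E\mathcal N(x)^2\le Cv,\qquad E\Big(\int w\,\mathcal N\Big)^2\le Chv\int w^2. \tag{A.4}$$

The first bound follows from (A.2) and $\|L_h\|_\alpha^2\le Ch^{-2\alpha-1}$. For the second, apply (A.2) to the convolution $w*L_h$ and use $(1+|t|)^\alpha|L^{\rm Ft}(ht)|\le Ch^{-\alpha}$.

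Also $\sup|DL_h|\le Ch^{-\alpha-1}$. If $k=0$ and $v<1$, then $nh\ge1$, and Rosenthal's inequality gives

$$E\mathcal N(x)^{2J}\le C\big\{v^J+v\,(nh^{\alpha+1})^{-2(J-1)}\big\}\le Cv^J. \tag{A.5}$$

*Step 2: Smooth approximations to $g$.*

Let $t_x$ be the Taylor polynomial of $g$ at $x$, of degree $q$. For $s\le1$ put $g_s(u)=\int_IK_s(u-x)t_x(u)\,dx$.

Fix $u\in[-1,1]$. If $|x-u|\le s$, the polynomial $t_x-t_u$ is $O(s^\beta)$ on $[u-s,u+s]$, so its $j$th derivative at $u$ is $O(s^{\beta-j})$. Since $K_s$ integrates to one, differentiation under the integral gives $|g_s-t_u|_s(u)\le Cs^\beta$. Hence, on $[-1,1]$ and for $k=1,2$,

$$|g_s-g|\le Cs^\beta,\qquad|g_s|_s\le C,\qquad|g_s^k-g_{2s}^k|_s\le Cs^\beta, \tag{A.6}$$

the last bound holding for $s\le\frac12$.

By (A.1), $\|a(g_s^k-g_{2s}^k)\|_\alpha\le Cb^{-1/2}s^{\beta-\alpha}$ when $2s\le b$, and $\|ag_s^k\|_\alpha\le Cb^{-\alpha-1/2}$ when $b/2<s\le b$. We telescope over $s=h,2h,4h,\ldots$. The sum of the terms $s^{\beta-\alpha}$ is at most $Cb^{-\alpha}$ if $\beta>\alpha$. If $\beta\le\alpha$ it is at most $h^{\beta-\alpha}\log_2(b/h)\le Ch^{\beta-\alpha}(b/h)^{1/4}$. Therefore, for $k=0,1,2$,

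$$n^{-1}\|ag_h^k\|_\alpha^2\le C\Big\{\frac1{nb^{2\alpha+1}}+(h/b)^{1/2}\,v\,h^{2\beta}\Big\}\le C\Delta^2. \tag{A.7}$$

If $\beta>\alpha$ and $b=1$, telescoping over $s=h/2,h/4,\ldots$ instead gives

$$\|a(g_h^k-g^k)\|_\alpha\le Ch^{\beta-\alpha}. \tag{A.8}$$

*Step 3: Properties of $\widehat g$ in Case I.*

Bounds in this step are uniform in $|x|\le\frac32$ and $|u|\le1$. Let $\mathbf S(x)$ and $\mathbf T(x)$ be the expectations of $\widehat{\mathbf S}_j(x)$ and $\widehat{\mathbf T}_j(x)$. By (A2), $\mathbf S$ is bounded and its eigenvalues are at least $\lambda$. Put $c_*=\mathbf S^{-1}\mathbf T$, and write $t_x=z_x^Tc^\circ(x)$. Then

$$c_*(x)-c^\circ(x)=\mathbf S(x)^{-1}\int K_h(\cdot-x)\,z_x\,(g-t_x)\,f=O(h^\beta).$$

In particular $c_*$ is bounded.

Let $\mathbf R=\mathbf I-\mathbf{BS}=\mathbf B(\widehat{\mathbf S}_0^+-\mathbf S)$. Both $\mathbf B$ and $\mathbf R$ are bounded by constants. The map $\mathbf S\mapsto\mathbf S^+$ is the Frobenius projection onto a closed convex set containing $\mathbf S(x)$, so $\|\mathbf R\|\le C\|\widehat{\mathbf S}_0-\mathbf S\|$. By (A.5),

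$$E\|\mathbf R^Jc_*\|^2\le Cv^J\le Ch^{2\beta}.$$

Put $\nu_j=(\widehat{\mathbf T}_j-\mathbf T)-(\widehat{\mathbf S}_j-\mathbf S)\widehat c_{j-1}$. Recursion (2.1) reads $\widehat c_j-c_*=\mathbf R(\widehat c_{j-1}-c_*)+\mathbf B\nu_j$, and so

$$\widehat c_J-c_*=-\mathbf R^Jc_*+\sum_{j=1}^J\mathbf R^{J-j}\mathbf B\nu_j. \tag{A.9}$$

Conditioning on the earlier blocks and using (A.4), we get $E\|\nu_j\|^2\le Cv(1+E\|\widehat c_{j-1}\|^2)$. By induction, $E\|\widehat c_j\|^2\le C$ and $E\|\nu_j\|^2\le Cv$. Thus $E\|\widehat c_J-c^\circ\|^2\le C(h^{2\beta}+v)$.

Differentiating under the integral in (2.1) shows that $|\widehat g-g_h|_h(u)\le Ch^{-1}\int_{u-h}^{u+h}\|\widehat c_J-c^\circ\|$. Hence

$$E\,|\widehat g-g_h|_h(u)^2\le C(h^{2\beta}+v). \tag{A.10}$$

Next write $\widehat g-g=e'+e''$, where $e''$ is the contribution to (2.1) of the sum in (A.9). We claim that, for nonrandom $w\in L^2[-1,1]$,

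$$Ee'(u)^2\le Ch^{2\beta},\qquad Ee''(u)^2\le Cv,\qquad E\Big(\int we''\Big)^2\le Chv\int w^2. \tag{A.11}$$

The first two bounds follow from those just proved. For the third, put $\widetilde w(x)=\int w(u)K_h(u-x)z_x(u)\,du$, so that $\int\|\widetilde w\|^2\le C\int w^2$. Then

$$\int we''=\sum_{j=1}^J\int\widetilde w^T\mathbf R^{J-j}\mathbf B\,\nu_j.$$

Condition the $j$th term on blocks $0,\ldots,j-1$ and apply the second part of (A.4) entry by entry. Its mean square is at most $Chv\int\|\widetilde w\|^2(1+E\|\widehat c_{j-1}\|^2)$. This proves (A.11).

*Step 4: Completion in Case I.*

The bound for $\widehat M(a)$ follows from (A.1) and (A.2). For $\widehat\Psi(a)$, consider the term of (2.2) computed on $\mathcal D_3$; the other two are handled identically. Put

$$\widehat F=a(y-\widehat g_1)(y-\widehat g_2),\qquad F_h=a(y-g_h)^2,\qquad e_k=\widehat g_k-g.$$

Let $E_3$ denote expectation given $\mathcal D_1$ and $\mathcal D_2$. By (3.3),

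$$\widehat E_{\mathcal D_3}\widehat F-\int a\tau f=(\widehat E_{\mathcal D_3}-E)F_h+(\widehat E_{\mathcal D_3}-E_3)(\widehat F-F_h)+\int afe_1e_2. \tag{A.12}$$

With $\widetilde e_k=\widehat g_k-g_h$, the nonzero coefficients of $\widehat F-F_h$, as a polynomial in $y$, are

$$-a(\widetilde e_1+\widetilde e_2)\qquad\text{and}\qquad a\{g_h(\widetilde e_1+\widetilde e_2)+\widetilde e_1\widetilde e_2\}.$$

By (A.1), (A.6), (A.10) and the independence of $\widetilde e_1$ and $\widetilde e_2$, each coefficient $\psi$ satisfies

$$E\|\psi\|_\alpha^2\le Cb^{-1}h^{-2\alpha}(h^{2\beta}+v). \tag{A.13}$$

By (A.2), the second term on the right of (A.12) therefore has mean square at most $C(h/b)v(h^{2\beta}+v)$.

For the third term write $e_1e_2=e_1'e_2'+e_1''e_2+e_1'e_2''$. By independence, Minkowski's inequality and (A.11), the first product contributes $O(h^{4\beta})$ in mean square. For the second, condition on $\mathcal D_2$ and take $w=afe_2$ in (A.11). For the third, condition on $\mathcal D_1$ and take $w=afe_1'$. Each of these contributes at most $C(h/b)v(h^{2\beta}+v)$.

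Since $h\le b$ and $2vh^{2\beta}\le v^2+h^{4\beta}$, summing over the three parts gives

$$\widehat\Psi(a)-\int a\tau f=(\widehat E_{\mathcal D}-E)F_h+\Omega,\qquad E\Omega^2\le C\{h^{4\beta}+(h/b)v^2\}. \tag{A.14}$$

By (A.2) and (A.7), the leading term has variance at most $C\Delta^2$.

*Step 5: Completion in Case II.*

Apply (A.4) with $L=K^{(j)}$, for $j\le N$. Since $f$, $g$ and $\tau$ are bounded on $I$, we obtain $E|\widehat r_k|_h(u)^2\le C(1+v)\le Cv$ for $|u|\le1$. By (A.1) and (A.2), the variance of $\widehat\Psi(a)$ given $\mathcal D_1$ has expectation at most $Cn^{-1}h^{-2\alpha}b^{-1}v=C(h/b)v^2$.

The conditional mean is

$$\tfrac12\int af\,\{(g^2+\tau)\widehat r_0-2g\,\widehat r_1+\widehat r_2\}.$$

By (A.4) its variance is at most $C(h/b)v\le C(h/b)v^2$. Its expectation is

$$\tfrac12\iint a(u)f(u)K_h(x-u)f(x)\big[\tau(u)+\tau(x)+\{g(u)-g(x)\}^2\big]\,dx\,du=\int a\tau\mu+O(h^{2\beta}).$$

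The same variance bounds apply to $\widehat M(a)$, whose mean is exactly $\int a\mu$. This proves the proposition. ∎

### A.3 Proof of Theorem 4.1

If $\beta\ge\gamma/2$, the first term in (1.3) dominates. Hence replacing $\beta$ by $\beta'$ does not change $\rho=\rho_n(\gamma)$. After enlarging a constant we may assume that $\beta=\beta'$, and then $h\le b$.

By (1.3),

$$\rho^{\,2+(2\alpha+1)/\gamma}\ge n^{-1},\qquad \rho^{\,2+1/\gamma+(4\alpha+1)/(2\beta)}\ge n^{-2}.$$

These inequalities say that the last two terms in $\Delta^2$ are each at most $h^{4\beta}=\rho^2$.

As $h$ is a fixed power of $n$, the same case applies for all $n$, and in Case I a fixed $J$ exists. In Case II, $1\le v^2\le h^{4\beta-1}$, so $\beta\le\frac14$. Since $2\beta\le\gamma$, the condition on $\tau$ also holds. Thus Proposition A.1 applies to every $a_j$, with $\Delta^2\le3\rho^2$.

Let $\mathbf H=(\int a_{j+k}\mu)_{j,k}$ and $\Psi=(\int a_j\tau\mu)_j$, and let $\widehat\Psi=\{\widehat\Psi(a_j)\}_j$. The eigenvalues of $\mathbf H$ are at least $\lambda$. Taylor expansion of $\tau$ at zero shows that $\mathbf H^{-1}\Psi$ is bounded, with first component $\tau(0)+O(b^\gamma)$. Finally,

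$$(\widehat{\mathbf H}^+)^{-1}\widehat\Psi-\mathbf H^{-1}\Psi=(\widehat{\mathbf H}^+)^{-1}\big\{\widehat\Psi-\Psi+(\mathbf H-\widehat{\mathbf H}^+)\mathbf H^{-1}\Psi\big\}.$$

The right side has mean square $O(\rho^2)$, by (A.3) and the projection property in Step 3 of section A.2. Truncation at zero cannot increase the error. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 5.1

Write $\tau_\theta=\tau(\cdot\mid\theta)$.

*Step 1: Existence of $a$ satisfying (3.1).*

Consider the functions

$$s=\int_0^1e^T\dot\tau\{\cdot\mid\theta'+t(\theta-\theta')\}\,dt,\qquad\text{where }\theta,\theta'\in\Theta,\quad\|e\|=1,\quad\theta-\theta'=\|\theta-\theta'\|e.$$

By (B1) they form a compact subset of $C[-1,1]$ containing all the quotients $(\tau_\theta-\tau_{\theta'})/\|\theta-\theta'\|$. By (B2) none is identically zero, so $\int\omega s^2\ge c$.

Given $\eta>0$ and large $\ell$, equicontinuity implies that the Bernstein polynomials $\pi_s$ of degree $\ell$ satisfy $\sup|\pi_s-s|\le\eta$ for every $s$. Their coefficients are bounded uniformly in $s$. For small $\eta$,

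$$\int\omega\pi_ss\mu\ge C_0^{-2}c-C\eta\ge\tfrac12C_0^{-2}c.$$

The left side is a linear combination, with bounded coefficients, of the components of $\int\omega p_\ell s\mu$. This gives (3.1).

*Step 2: The risk bound.*

Take $b=1$. The bandwidth satisfies $hv^2=h^{4\beta}$, so $\Delta^2\le3\rho_n^2$ and $v=h^{2\beta-1/2}$. Case I applies when $\beta>\frac14$, and Case II otherwise. The functions $\tau_\theta$ are uniformly bounded and Lipschitz, so Proposition A.1 applies.

Let $m(\psi)=\widehat M(\psi)-\int\psi\mu$. Multiply $\tau_\theta$ by a smooth cut-off that equals one on $[-1,1]$ and is supported in $(-2,2)$, and expand the product in a Fourier series on $I$. This gives

$$a\tau_\theta=\sum_kc_k(\theta)\,a\,e^{i\pi k\cdot/2},\qquad\sup_\theta\sum_k(1+|k|)^{2N+2}|c_k(\theta)|^2\le C.$$

The series converges in the Sobolev space of order $N+1$. For each sample, $m$ is continuous in that norm on functions supported on $[-1,1]$.

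By linearity and Proposition A.1, $E\|m(ae^{i\pi k\cdot/2})\|^2\le C(1+|k|)^{2N}\Delta^2$. The Cauchy–Schwarz inequality then yields

$$E\sup_\theta\|m(a\tau_\theta)\|^2\le C\sum_k(1+|k|)^{-2}\Delta^2\le C\Delta^2.$$

Put $\bar S(\theta)=\int a(\tau_{\theta_0}-\tau_\theta)\mu$. We have shown that $E\sup_\theta\|S-\bar S\|^2\le C\Delta^2$. By (3.1) and the definition of $\widehat\theta$,

$$c\|\widehat\theta-\theta_0\|\le\|\bar S(\widehat\theta)\|\le\|S(\theta_0)\|+\sup_\theta\|S-\bar S\|\le2\sup_\theta\|S-\bar S\|.$$

This proves (i).

*Step 3: Asymptotic normality.*

When $\beta>\alpha+\frac14$ we are in Case I, and

$$nh^{4\beta}\to0,\qquad nh^{4\alpha+1}\to\infty. \tag{A.15}$$

Hence $\Omega=o_p(n^{-1/2})$ in (A.14).

Let $\zeta_h$ be (4.1) with $g_h$ in place of $g$. By (A.2) and (A.8), $\zeta$ is well defined and $\zeta_h\to\zeta$ in mean square. Since $E\zeta_h=\int af(g-g_h)^2\to0$, we have $E\zeta=0$. Let $\zeta_i$ be the value of $\zeta$ at the $i$th observation. Then (A.14) gives

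$$S(\theta_0)=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2}).$$

For $\psi$ supported on $[-1,1]$ we have $\sup|D\psi|\le C\|\psi\|_{C^{N+1}}$. By (B1), the derivative $\dot S(\theta)=-\widehat M\{a\,\dot\tau(\cdot\mid\theta)^T\}$ therefore has a modulus of continuity that depends neither on $n$ nor on the data. By the law of large numbers, $\dot S(\theta_0)\to-G$ in probability. The matrix $G$ has rank $p$, by (3.1) with $\mu=f$.

With probability tending to one, $\widehat\theta$ is an interior point, so that $\dot S(\widehat\theta)^TS(\widehat\theta)=0$. Expanding $S$ about $\theta_0$ gives

$$\widehat\theta-\theta_0=\{G^-+o_p(1)\}S(\theta_0).$$

The central limit theorem now gives the stated limit.

*Step 4: Consistency of $\widehat\Sigma$.*

By (A.2), (A.8), (A.13) and (A.15), uniformly in $i$,

$$E\|\widehat\zeta_i(\theta_0)-\zeta_i\|^2\le C\big\{h^{2\beta-2\alpha}+(nh^{4\alpha+1})^{-1}\big\}\to0.$$

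Moreover $\max_i\|\widehat\zeta_i(\widehat\theta)-\widehat\zeta_i(\theta_0)\|\le C\|\widehat\theta-\theta_0\|$, and $\widehat G\to G$ in probability. The law of large numbers for $\zeta_i\zeta_i^T$ completes the proof of (ii).

*Step 5: Proof of the corollary.*

Replace $\beta$ by $\min(\beta,q+1)$. This still exceeds $\alpha+\frac14$, and it satisfies $\lceil\beta\rceil-1=q$. Now $v=h^{2\alpha}/\log n$, so $v^J\le h^{2\beta}$. Also (A.15) holds, which implies $\Delta^2\le C/n$. Steps 2–4 use no other property of $h$. ∎

### A.5 Proof of Theorem 4.3

We use the following standard fact; see Tsybakov (2009, Chapter 2). Suppose that the target has one value under a null model and a second value, at distance $2d$, under every member of a family of alternatives. Suppose also that the $\chi^2$ divergence of a mixture of the alternative sample distributions from the null sample distribution is at most 1. Then every estimator has error at least $d$, with probability at least $\frac14$, under one of these models.

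Throughout, $f(x)=1/\{\pi(1+x^2)\}$. Put $T\psi(w)=E\psi(w-U)$. The density of $W$ is $f_W=Tf$, and it satisfies $f_W(w)\ge c/(1+w^2)$. In all models below, $g$ is uniformly close to 0 and $\tau$ to 1, so (A2) and (A3) hold with $C_0=16$.

In part (ii), (B1) implies that parameters giving the constant variances $1$ and $1-t$ are at distance at least $ct$. It therefore suffices in both parts to separate the values of $\tau(0)$.

*Step 1: A smoothing inequality.*

Let $0<h\le b\le1$, and let $m\ge\alpha$ be a fixed integer with $(h/b)^m\le h^\alpha$. Let $A$ be smooth, with $|A^{(i)}|\le Cb^{-i}$ for $i\le m$. Let $I_j$ be intervals of length $h$ with disjoint interiors and centres $x_j$. Suppose that $\psi_j$ is supported on $I_j$, satisfies $|\psi_j|\le c_j$, and is orthogonal to all polynomials of degree less than $m$, where the $c_j$ are bounded. We claim that $\Xi=fA\sum_j\psi_j$ satisfies

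$$\int\frac{(T\Xi)^2}{f_W}\le Ch^{2\alpha+1}\sigma^2,\qquad\sigma^2=\sum_j\frac{c_j^2}{1+x_j^2}. \tag{A.16}$$

By Plancherel's identity and (4.2), the left side is at most

$$C\int(1+t^2)^{-\alpha}\big\{|\Xi^{\rm Ft}|^2+|(x\Xi)^{\rm Ft}|^2\big\}\,dt. \tag{A.17}$$

Let $\varphi$ be either $fA$ or $xfA$, and put $\Xi_1=\varphi\sum_j\psi_j$. On $I_j$ we have $|\varphi^{(i)}|\le Cb^{-i}(1+x_j^2)^{-1/2}$. In particular $\int\Xi_1^2\le Ch\sigma^2$.

For a Schwartz function $u$, subtract from $\varphi u$ its Taylor polynomial of degree $m-1$ on $I_j$. This gives

$$\Big|\int\psi_j\varphi u\Big|\le c_jh^{m+1/2}\|(\varphi u)^{(m)}\|_{L^2(I_j)}.$$

Leibniz's rule and the Cauchy–Schwarz inequality in $j$ then yield

$$\Big|\int\Xi_1u\Big|^2\le Ch^{2m+1}\sigma^2\int(b^{-2}+t^2)^m|u^{\rm Ft}|^2.$$

By duality, $\int(b^{-2}+t^2)^{-m}|\Xi_1^{\rm Ft}|^2\le Ch^{2m+1}\sigma^2$. Finally,

$$(1+t^2)^{-\alpha}\le Ch^{2\alpha}\big\{1+h^{-2m}(b^{-2}+t^2)^{-m}\big\}.$$

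This is clear for $|t|\ge1/h$. For $1/b\le|t|\le1/h$ it follows from $m\ge\alpha$, and for $|t|\le1/b$ from $(h/b)^m\le h^\alpha$. Substituting into (A.17) proves (A.16).

*Step 2: The first terms in (1.2) and (1.3).*

Take $g=0$. For (1.2), compare the constant variances $1$ and $1-cn^{-1/2}$. The divergence for one observation is $O(c^2/n)$, which suffices when $c$ is small.

For (1.3), let $\psi_0$ be smooth and supported in $(-\frac12,\frac12)$, with $0\le\psi_0\le1=\psi_0(0)$. Define the Prouhet–Thue–Morse signs $s_i$, for $0\le i<2^N$, by $\sum_is_iy^i=\prod_{l=0}^{N-1}(1-y^{2^l})$. The product has a zero of order $N$ at 1, so $\sum_is_ii^l=0$ for $l<N$.

With $b_0=n^{-1/(2\gamma+2\alpha+1)}$ and $\delta=cb_0^\gamma$, put

$$\tau_\pm(x)=1\pm\delta\sum_is_i\psi_0(x/b_0-i).$$

These functions belong to $\mathcal H(\gamma)$ for small $c$, and their values at zero differ by $2\delta$.

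The two conditional densities of $Y$ at $y$, given $X=x$, differ by $\sum_is_iG_y(x/b_0-i)$. Here $G_y(u)$ is the difference at $y$ between the centred normal densities with variances $1\pm\delta\psi_0(u)$. For $\delta\le\frac14$ we have $|G_y|\le C\delta(1+y^2)e^{-2y^2/5}$. As a function of $x$, the sum is supported on an interval of length $2^Nb_0$ and is orthogonal to polynomials of degree less than $N$.

Both joint densities of $(W,Y)$ are at least $C^{-1}f_W(w)e^{-2y^2/3}$. Apply (A.16) for each $y$, with $A=1$, $b=1$, $h=2^Nb_0$ and $m=N$, and integrate over $y$. The divergence for one observation is at most $C\delta^2b_0^{2\alpha+1}=Cc^2/n$, as required.

*Step 3: A random function with vanishing moments.*

Let $H_k$ be the monic Hermite polynomials for the standard normal distribution. Given integers $R,m\ge1$, we construct a random, infinitely differentiable function $Z$ on $\mathbb R$ with three properties.

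(a) On $[j,j+1]$, $Z(x)=Z_{\xi_j,\xi_{j+1}}(x-j)$, where the $\xi_j$ are independent and uniformly distributed on a finite set, and the $Z_{\xi,\xi'}$ are fixed smooth functions.

(b) $EH_k\{Z(x)\}=0$ for all $x$ and $1\le k\le R$.

(c) For every realisation, $\int_j^{j+1}x^lH_k\{Z(x)\}\,dx=0$ for all $j$, $0\le l<m$ and $1\le k\le R$.

We use the following observation twice. Let $\Lambda$ be a continuously differentiable map of a Euclidean space to itself, with $\Lambda(0)=0$ and $\Lambda'(0)$ invertible. If continuous maps $\Lambda_M$ converge to $\Lambda$ uniformly near zero, then $\Lambda_M$ has a zero for large $M$. Indeed, $y\mapsto y-\Lambda'(0)^{-1}\Lambda_M(y)$ maps a small closed ball into itself, and Brouwer's theorem applies.

First we find a real trigonometric polynomial $P$, of period 1, such that

$$\int_0^1H_k\{P(s)\}\,ds=0,\qquad1\le k\le R. \tag{A.18}$$

Let $z_i$ and $w_i>0$ be the nodes and weights of the $R$-point Gauss–Hermite rule for the standard normal distribution. Put $\Lambda(y)=\{\sum_iw_iH_k(z_i+y_i)\}_{1\le k\le R}$. The rule is exact up to degree $2R-1$, so $\Lambda(0)=0$. The Jacobian $\{kw_iH_{k-1}(z_i)\}$ is invertible because the nodes are distinct.

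Partition $[0,1)$ into intervals of lengths $w_i$. Let $P_{y,M}$ be the $M$th Fejér mean of the step function with values $z_i+y_i$ on these intervals. The Fejér means of the indicators are bounded and converge in $L^1$. Hence $\Lambda_M(y)=\{\int_0^1H_k(P_{y,M})\}_k$ converges to $\Lambda(y)$ uniformly on bounded sets. A zero of $\Lambda_M$ gives (A.18).

Fix an integer $Q>R\deg P$, and let $\mathcal G=\{0,1/Q,\ldots,(Q-1)/Q\}$. For each $\eta\in\mathcal G$ we next find a smooth function $\Phi_\eta$ on $[0,1]$, equal to 0 near 0 and to $\eta$ near 1, such that

$$\int_0^1u^le^{2\pi ik\Phi_\eta(u)}\,du=0,\qquad0\le l<m,\quad1\le k<Q. \tag{A.19}$$

This is a variant, for several harmonics, of the smooth Hobby–Rice theorem of Lazarev and Lieb (2012). Rutherfoord (2012) proved that theorem using Brouwer's theorem. We give a direct proof of the variant.

Let $F(u,s)$ be the vector with components $u^l\cos2\pi ks$ and $u^l\sin2\pi ks$, and let $F_s=\partial F/\partial s$. Define

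$$\Lambda(y)=\int_0^1\!\!\int_0^1F\{u,\,s+y^TF_s(u,s)\}\,ds\,du.$$

Then $\Lambda(0)=0$, and $\Lambda'(0)=\iint F_sF_s^T$ is positive definite. Let $\chi_M$ be smooth, vanish near 0 and 1, and equal 1 on $[1/M,1-1/M]$. Put

$$\Phi_{y,M}(u)=\chi_M(u)\{Mu+y^TF_s(u,Mu)\}+\{1-\chi_M(u)\}\,\eta\,1(u>\tfrac12).$$

The integrand defining $\Lambda$ is bounded, periodic in $s$ and Lipschitz in $u$. Therefore $\int_0^1F\{u,\Phi_{y,M}(u)\}\,du=\Lambda(y)+O(1/M)$, uniformly in $\|y\|\le1$. A zero of this map gives (A.19).

Now let the $\xi_j$ be independent and uniform on $\mathcal G$, and let $\eta_j=\xi_{j+1}-\xi_j$ modulo 1. Define

$$Z(x)=P\{\xi_j+\Phi_{\eta_j}(x-j)\},\qquad j\le x\le j+1.$$

Near each integer $j$ this equals the constant $P(\xi_j)$, so $Z$ is smooth and (a) holds. By (A.18), $H_k\circ P$ is a trigonometric polynomial of degree less than $Q$ with no constant term. Since $\xi_j$ is uniform and independent of $\eta_j$, (b) follows. Property (c) follows from (A.19) and its complex conjugate.

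*Step 4: The alternatives and their likelihood ratios.*

For the second term in (1.2), take $b=1$ and $A=1$. For the second term in (1.3) we may assume that $\gamma>2\beta$, since otherwise the first term dominates. In that case take $b=h^{2\beta/\gamma}$ and $A=\psi_0(\cdot/b)$.

In both cases determine $h$ by $n^2h^{4\beta+4\alpha+1}b=1$. Then $h^{2\beta}$ is exactly the term in question. Choose fixed integers $m\ge\alpha$ and $R$ so large that $(h/b)^m\le h^\alpha$ and $nh^{2\beta(R+1)}\to0$, and let $Z$ be as in Step 3.

The null model has $g=0$ and $\tau=1$. With $\delta=ch^\beta$, the alternatives are

$$g_\xi(x)=\delta A(x)Z(x/h),\qquad\tau(x)=1-\delta^2A(x)^2.$$

Each derivative of $Z$ is bounded by a nonrandom constant, so $g_\xi\in\mathcal H(\beta)$ for small $c$. In the parametric case $\tau$ is constant. In the nonparametric case $\delta^2=c^2b^\gamma$, so $\tau\in\mathcal H(\gamma)$. The separation at zero is $\delta^2=c^2h^{2\beta}$.

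For $|r|<1$, Mehler's formula states that the density of ${\rm N}(rz,1-r^2)$ with respect to ${\rm N}(0,1)$ is $\sum_{k\ge0}r^kH_k(z)H_k(y)/k!$, the series converging in $L^2\{{\rm N}(0,1)\}$. Let $L_\xi$ be the likelihood ratio for one observation $(W,Y)$, and put

$$V_{\xi,k}=(k!)^{-1/2}\delta^k\,T\big[fA^kH_k\{Z(\cdot/h)\}\big].$$

Under the null, $Y$ is standard normal and independent of $W$. Parseval's identity therefore gives

$$E_0(L_\xi L_{\xi'})=1+\sum_{k\ge1}\int\frac{V_{\xi,k}V_{\xi',k}}{f_W}.$$

Applying Parseval's identity to Mehler's formula with $r=\frac12$ shows that $H_k(z)^2/k!\le C4^k$ for bounded $z$. Hence $|V_{\xi,k}|\le C(2\delta)^kf_W$, and the terms with $k>R$ sum to $O(\delta^{2R+2})=o(1/n)$, uniformly in $\xi$ and $\xi'$.

Regard $V=(V_{\xi,1},\ldots,V_{\xi,R})$ as an element of the Hilbert space $\{L^2(dw/f_W)\}^R$, and let $V'$ be an independent copy. Since $t^n\le e^{n(t-1)}$ for $t\ge0$, the divergence of the mixture satisfies

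$$1+\chi^2=E\big[\{E_0(L_\xi L_{\xi'})\}^n\big]\le\{1+o(1)\}\,E\exp(n\langle V,V'\rangle). \tag{A.20}$$

*Step 5: Bounding the divergence.*

Write $V=\sum_jV_j$, where $V_j$ is the contribution of the interval $[jh,(j+1)h]$, and keep only the intervals that meet the support of $A$. By (a), $V_j$ depends only on $(\xi_j,\xi_{j+1})$ and takes values $V_{j\nu}$ indexed by $\nu\in\mathcal G^2$. By (b), $EV_j=0$.

By (c), inequality (A.16) applies to each of the $R$ components, with $A^k$ in place of $A$. Applied to tails of the series, it shows that $\sum_jV_j$ converges uniformly in $\xi$. It also gives

$$\Big\|\sum_{j,\nu}c_{j\nu}V_{j\nu}\Big\|^2\le C\delta^2h^{2\alpha+1}\sum_{j,\nu}c_{j\nu}^2,\qquad\sum_{j,\nu}\|V_{j\nu}\|^2\le C\delta^2h^{2\alpha+1}\sum_j\frac1{1+x_j^2}\le C\delta^2h^{2\alpha}b.$$

These are bounds for the operator norm and the trace of $\Gamma=\sum_{j,\nu}V_{j\nu}\otimes V_{j\nu}$. Consequently

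$$n^2\operatorname{tr}\Gamma^2\le Cn^2\delta^4h^{4\alpha+1}b=Cc^4. \tag{A.21}$$

The $V_j$ with even $j$ are independent, and so are those with odd $j$. By the Cauchy–Schwarz inequality and Hoeffding's lemma, for every element $u$ of the Hilbert space,

$$Ee^{\langle u,V\rangle}\le\exp\Big(\sum_j\max_\nu\langle u,V_{j\nu}\rangle^2\Big)\le e^{\langle u,\Gamma u\rangle}. \tag{A.22}$$

Let $\mathcal Z$ be an independent centred Gaussian element with covariance $\Gamma$, and let $\lambda_i$ be the eigenvalues of $\Gamma$. Applying (A.22) first to $V$ and then to $V'$, we obtain

$$Ee^{n\langle V,V'\rangle}\le Ee^{n^2\langle V',\Gamma V'\rangle}=Ee^{\sqrt2\,n\langle\mathcal Z,V'\rangle}\le Ee^{2n^2\langle\mathcal Z,\Gamma\mathcal Z\rangle}=\prod_i(1-4n^2\lambda_i^2)^{-1/2}.$$

By (A.21) the product is at most $(1-Cc^4)^{-1/2}$ for small $c$. Thus (A.20) gives $\chi^2\le1$ for small $c$ and large $n$. This establishes the second terms in (1.2) and (1.3), and together with Step 2 it proves the theorem. ∎

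## References

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35**, 1907–1930.

Delaigle, A., Fan, J. and Carroll, R.J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.* **104**, 348–359.

Delaigle, A. and Hall, P. (2011). Estimation of observation-error variance in errors-in-variables regression. *Statistica Sinica* **21**, 1023–1063.

Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

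Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**, 1900–1925.

Lazarev, O. and Lieb, E.H. (2012). A smooth, complex generalization of the Hobby–Rice theorem. arXiv:1205.5059.

McClean, A., Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Mukherjee, R., Newey, W.K. and Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Müller, U.U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* **37**, 179–188.

Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

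Rutherfoord, V. (2012). On the Lazarev–Lieb extension of the Hobby–Rice theorem. arXiv:1212.5759.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

Song, X. and Yuan, J. (2026). Testing heteroskedasticity under measurement error. arXiv:2605.20012.

Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics* **21**, 169–184.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–664.
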